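\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Sharp Lower Bounds for the Leader's Cost in a Linear-Quadratic Stackelberg Differential Game with Mixed Deterministic and Stochastic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Shi and Wang studied a linear-quadratic (LQ) Stackelberg game with a stochastic follower and a deterministic leader, and proposed extending it to an infinite horizon. We determine how much such a leader can achieve as the horizon grows. The game is homogeneous with constant coefficients, and the leader's running weight is positive definite. The follower has standard weights, may discount, and has a stationary terminal weight. No stabilizability or rank condition is imposed. First, we prove that the leader's optimal cost has an exponential growth rate, and we compute it algebraically for every initial state. Then we compare the worst-case rate with the worst-case rate $\lambda>0$ of an inactive leader. Unless the leader can, from every initial state, confine the random fluctuation exactly to the subspace of slower growth, her rate is at least $\lambda/(2n+2)$, where $n$ is the state dimension. The bound becomes $\lambda/2$ if the follower's control does not enter the diffusion. Examples show that both constants are best possible, the first one for every $n$. A version of the first bound is proved for other terminal weights, provided that the follower's Riccati solution stays bounded. Finally, the rate is found in closed form for a pension fund problem.

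\section{Introduction}

\subsection{Basic Notations}

Let $W=(W^1,\dots,W^d)$ be a standard Brownian motion with its augmented natural filtration. We write $L^2_{\mathcal F}(0,T;\R^k)$ for the square integrable progressively measurable processes, and $L^2(0,T;\R^k)$ for the deterministic ones. Noise indices are summed when omitted; for example, $C^\top PD_f=\sum_j(C^j)^\top PD_f^j$. The standard basis of $\R^n$ is $e_1,\dots,e_n$.

The \emph{degree} of a rational function is the degree of its numerator minus that of its denominator, and $\deg0=-\infty$. The degree of a vector is the largest degree of an entry. Negative degree means \emph{strictly proper}. The letter $c$ stands for positive constants which may change from line to line. They never depend on the horizon $T$ or on the leader's control.

\subsection{Motivation}

{\bf Example 1.1} (Pension fund with an impatient investor)

In the pension model of Shi and Wang \cite{SW}, with all targets set to zero, the fund obeys
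\begin{equation}\label{fund}
dF=(\mu F+u_f+u)\,dt+(\sigma F+u_f)\,dW,\qquad F(0)=f_0 .
\end{equation}
An employer announces a deterministic schedule $u$, and an investor answers with an adapted contribution $u_f$. Each player pays for the square of $F$ and of that player's own contribution.

If the investor discounts the future more heavily than the employer, his response may leave the fund unstable in mean square. An employer who does nothing then pays about $e^{\lambda T}$ for some $\lambda>0$. She cannot correct a random fluctuation after it has appeared. She can, however, reduce the noise that enters the fund. One way is to move the mean quickly. Another is to announce future payments, which changes what the investor does today. We ask how far these two instruments can lower the exponent $\lambda$.

\subsection{Problem Formulation}

All matrices below are constant. The state in $\R^n$ satisfies
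\begin{equation}\label{state}
dx=(Ax+B_fu_f+B_lu)\,dt+\sum_{j=1}^d(C^jx+D_f^ju_f+D_l^ju)\,dW^j,\qquad x(0)=x_0 .
\end{equation}
The leader announces $u\in L^2(0,T;\R^{k_l})$. The follower then chooses $u_f\in L^2_{\mathcal F}(0,T;\R^{k_f})$ to minimize
\begin{equation*}
\E\Big[\int_0^Te^{-\beta t}\Big\langle M_f\binom{x}{u_f},\binom{x}{u_f}\Big\rangle dt+e^{-\beta T}\langle G_fx(T),x(T)\rangle\Big],\qquad
M_f=\begin{pmatrix}Q_f&S_f^\top\\S_f&R_f\end{pmatrix},
\end{equation*}
where $\beta\in\R$. Along the follower's optimal response, the leader pays
\begin{equation*}
J_T(x_0;u)=\E\Big[\int_0^T\Big\langle M_l\binom{x}{u},\binom{x}{u}\Big\rangle dt+\langle G_lx(T),x(T)\rangle\Big].
\end{equation*}
A discount rate $\beta_l$ for the leader is removed by multiplying the state and controls by $e^{-\beta_lt/2}$. This replaces $(A,\beta)$ by $(A-\beta_lI/2,\beta-\beta_l)$. We use two assumptions.

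\vspace{1mm}
\noindent{\bf (H1)}\quad The weights are symmetric, $M_f\geqslant0$, $R_f>0$, $G_f\geqslant0$, $M_l>0$ and $G_l\geqslant0$.

\vspace{1mm}
\noindent{\bf (H2)}\quad $G_f$ is a stationary solution of the follower's Riccati equation (\ref{ric}) below.
\vspace{1mm}

Assumption (H2) makes the follower's feedback gain independent of time. It is the natural choice when the follower goes on optimizing after the leader's term has ended. Under (H1), the functional $J_T(x_0;\cdot)$ is continuous and uniformly convex, so the open-loop Stackelberg equilibrium exists and is unique. Put $V_T(x_0)=\min_uJ_T(x_0;u)$.

\vspace{1mm}
{\bf Problem (G).} Show that the limit
\begin{equation}\label{kappa}
\kappa(x_0)=\lim_{T\to\infty}\frac1T\log\big(1+V_T(x_0)\big)
\end{equation}
exists, compute it, and find how small it can be relative to the growth rate of $J_T(\cdot\,;0)$.

\subsection{Brief Historical Retrospect and Contributions of This Paper}

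Yong \cite{Y02} treated the LQ Stackelberg game with two adapted controls. Hu and Tang \cite{HT} studied mixed deterministic and random controls with one common cost. Their infinite-horizon theorem assumes that the random control alone can stabilize the system. Shi and Wang \cite{SW} introduced the present game on a fixed interval, and suggested an infinite-horizon extension through stabilizability and algebraic Riccati equations. For games without noise, Jungers \cite{J} studied time preference rates, and Sun, Xu and Zhang \cite{SXZ} studied stabilization by the leader in discrete time. Recently, Sun, Yuan and Zuo \cite{SYZ} characterized stability and stabilizability of mean-field systems with adapted controls. They show that, from a deterministic initial state, the fluctuation need only be stable on a subspace determined by the diffusion. The long-time results just mentioned concern stability. They do not say how fast the optimal cost grows when stabilization fails.

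In method, the closest work is on deterministic cheap control. There it is classical that unstable zeros limit performance \cite{KS}, and that initial layers produce fractional powers of the small parameter \cite{JO,SS}; see \cite{KK} for controls whose costs have different orders. We also borrow the description of trajectories by rational functions and the output-nulling subspaces \cite{H,HS,TSH}, as well as the exchange argument for degrees of minors that underlies valuated matroids \cite{DW}. The fact that an open-loop leader may be able to select the follower's initial costate is also classical \cite{DJLS}. Our problem differs from cheap control in three ways. It has any number of large weights, these weights change exponentially along the interval, and part of the state is prescribed at the terminal time. To our knowledge, the following results are new.

\begin{itemize}
\item Under (H1) and (H2), the limit (\ref{kappa}) exists and is given by two algebraic conditions (Theorem \ref{formula}). The dimensions, the number of noises and the degeneracies of the system are arbitrary.
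\item Under the same assumptions, noise that cannot be cancelled exactly forces a fixed fraction of its growth rate on the leader (Theorem \ref{lower}). The fraction is at least $1/(4n)$ at the initial state concerned, and at least $1/(2n+2)$ at the worst initial state. The latter becomes $1/2$ when $D_f=0$.
\item A bound with the power $1/(2n+2)$ holds when (H2) is replaced by boundedness of the follower's Riccati solution and the noise cannot be cancelled in the sense of (H3) below (Theorem \ref{general}). It compares $V_T$ with the smallest cost of an inactive leader on the unit sphere.
\item None of these constants can be improved (Theorem \ref{sharp}). Thus, without exact cancellation, a leader can at best take a square root of the worst-case cost when $D_f=0$. Through a follower who controls the diffusion she can take a $(2n+2)$-th root, and no more.
\end{itemize}

Section 2 contains these results and their proofs. Section 3 solves Example 1.1, and Section 4 concludes.

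\section{Main Result}

\subsection{Problem of the Follower}

We recall Theorems 2.1 and 2.2 and Remark 2.3 of \cite{SW}, with the factor $e^{-\beta t}$ taken out. Under (H1), the equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P-\beta P+PA+A^\top P+C^\top PC+Q_f-K^\top\widetilde RK=0,\qquad P(T)=G_f,\\
&\widetilde R:=R_f+D_f^\top PD_f,\qquad K:=\widetilde R^{-1}(B_f^\top P+D_f^\top PC+S_f),
\end{aligned}\right.
\end{equation}
has a unique solution $P\geqslant0$. Set
\[
\widetilde A=A-B_fK,\qquad \widetilde C^j=C^j-D_f^jK,\qquad \Gamma=PB_l+\widetilde C^\top PD_l .
\]
The follower's unique optimal response is
\begin{equation}\label{resp}
u_f=-Kx-\widetilde R^{-1}(B_f^\top\psi+D_f^\top PD_lu),\qquad
\dot\psi=(\beta I-\widetilde A^\top)\psi-\Gamma u,\quad\psi(T)=0 .
\end{equation}
His adjoint processes are $e^{-\beta t}(Px+\psi)$ and $e^{-\beta t}P(C^jx+D_f^ju_f+D_l^ju)$.

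Put $m=\E x$, $\bar u_f=\E u_f$ and $q=Pm+\psi$, and let $\eta=(\eta^1,\dots,\eta^d)$ be the mean diffusion coefficient. Taking expectations in the state equation, the adjoint equation and the stationarity condition gives
\begin{equation}\label{mean}
\left\{\begin{aligned}
\dot m&=Am+B_f\bar u_f+B_lu,\qquad \eta^j=C^jm+D_f^j\bar u_f+D_l^ju,\\
\dot q&=(\beta I-A^\top)q-C^\top P\eta-Q_fm-S_f^\top\bar u_f,\\
0&=R_f\bar u_f+B_f^\top q+D_f^\top P\eta+S_fm .
\end{aligned}\right.
\end{equation}
The fluctuation $\widetilde x=x-m$ solves
\begin{equation}\label{fluct}
d\widetilde x=\widetilde A\widetilde x\,dt+\sum_j(\widetilde C^j\widetilde x+\eta^j)\,dW^j,\qquad\widetilde x(0)=0 .
\end{equation}

\subsection{Problem of the Leader}

Define the symmetric matrix $\mathcal P(\tau)$ by $\langle\mathcal P(\tau)v,v\rangle=J_\tau(v;0)$. The matrices $\widetilde A,\widetilde C$ depend on $t$ and $T$ only through $T-t$. Hence $t\mapsto\mathcal P(T-t)$ solves the Lyapunov equation of the inactive leader's cost. Apply It\^o's formula to $\langle\mathcal P(T-t)\widetilde x,\widetilde x\rangle$ and use $\E\widetilde x=0$. This gives the following identity, which underlies the Riccati equations in \cite{HT,SW}:
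\begin{equation}\label{cost}
J_T(x_0;u)=\int_0^T\Big[\Big\langle M_l\binom mu,\binom mu\Big\rangle+\sum_j\langle\mathcal P(T-t)\eta^j,\eta^j\rangle\Big]dt+\langle G_lm(T),m(T)\rangle .
\end{equation}

From now on (H1) and (H2) are in force, except in Theorem \ref{general}. Thus $P$, $\widetilde A$, $\widetilde C$ and $\Gamma$ are constant. Let $\Phi$ be the fundamental solution of (\ref{fluct}) with $\eta=0$, and put
\[
\chi(v)=\limsup_{t\to\infty}\frac1t\log\E|\Phi(t)v|^2 .
\]
The sublevel sets of $\chi$ are subspaces, so $\chi$ takes finitely many values. Let $\lambda_1<\dots<\lambda_N$ be the positive ones (possibly $N=0$), and put
\[
\lambda_0=0,\qquad E_i=\{v:\chi(v)\leqslant\lambda_i\}.
\]
Then $E_0\subset\dots\subset E_N=\R^n$. For $i\geqslant1$, let $\Pi_i$ be the orthogonal projection onto $E_i\cap E_{i-1}^\perp$.

\begin{lemma}\label{rates}
Each $E_i$ is invariant under $\widetilde A$ and all $\widetilde C^j$. For every $\varepsilon>0$ there is $c$ such that, for all $v\in\R^n$,
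\[
c^{-1}\sum_{i\geqslant1}e^{(\lambda_i-\varepsilon)\tau}|\Pi_iv|^2\leqslant\langle\mathcal P(\tau)v,v\rangle\leqslant ce^{\varepsilon\tau}\Big(|v|^2+\sum_{i\geqslant1}e^{\lambda_i\tau}|\Pi_iv|^2\Big).
\]
The first inequality holds for $\tau\geqslant1$, and the second for $\tau\geqslant0$.
\end{lemma}

\begin{proof}
The upper bound follows by expanding $v$ in an orthonormal basis adapted to the spaces $E_i$.

Fix $i\geqslant1$ and $\lambda_{i-1}<\gamma'<\gamma<\lambda_i$, and write $E=E_{i-1}$. Let $h(v)=\int_0^\infty e^{-\gamma't}\E|\Phi(t)v|^2dt$. Since $\E|\Phi(t+s)v|^2\leqslant c\,\E|\Phi(t)v|^2$ for $0\leqslant s\leqslant1$, finiteness of $h(v)$ implies $\chi(v)\leqslant\gamma'$. So $h$ is finite exactly on $E$, where it is a positive definite quadratic form. The Markov property gives
\begin{equation}\label{super}
\E h(\Phi(t)v)\leqslant e^{\gamma't}h(v).
\end{equation}
Thus $\Phi(t)v$ stays in $E$ if $v\in E$. Its drift and diffusion at $t=0$ must then lie in $E$, which proves the invariance.

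Let $\pi$ be the orthogonal projection onto $E^\perp$. By invariance, $z=\pi\Phi v$ solves an autonomous linear SDE on $E^\perp$. Let $\mathcal L$ be its Lyapunov operator, so that $\frac d{dt}\E\langle Hz,z\rangle=\E\langle(\mathcal LH)z,z\rangle$. We claim that $\mathcal LH-\gamma H>0$ for some $H\geqslant0$ on $E^\perp$.

If not, we can separate the cone $\{\mathcal LH-\gamma H:H\geqslant0\}$ from the positive definite cone. This gives a nonzero $\Sigma\geqslant0$ with $\mathcal L^*\Sigma\leqslant\gamma\Sigma$. The semigroup $e^{t\mathcal L^*}$ propagates second moments, so it preserves order, and therefore $e^{t\mathcal L^*}\Sigma\leqslant e^{\gamma t}\Sigma$. Choose a nonzero $v\in E^\perp$ with $vv^\top\leqslant\Sigma$. Then $\E|z(t)|^2\leqslant ce^{\gamma t}$. For $w=\Phi v-z\in E$, It\^o's formula, the derivative of (\ref{super}) at $t=0$ and Young's inequality give
\[
\frac d{dt}\E h(w)\leqslant\gamma'\E h(w)+c\,\E\big(|w||z|+|z|^2\big)\leqslant\gamma\,\E h(w)+ce^{\gamma t}.
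\]
Hence $\chi(v)\leqslant\gamma$ and $v\in E$, a contradiction.

Adding a small multiple of the identity, we may take $H>0$ in the claim. It follows that $\E|\Phi(t)v|^2\geqslant c^{-1}e^{\gamma t}|\pi v|^2\geqslant c^{-1}e^{\gamma t}|\Pi_iv|^2$ for all $v$. Take $\gamma\geqslant\lambda_i-\varepsilon$, integrate over $[\tau-1,\tau]$, use $M_l>0$, and sum over $i$.
\end{proof}

Let $\mathcal R$ be the smallest $\widetilde A^\top$-invariant subspace containing the range of $\Gamma$, and put
\[
\nu=\dim\mathcal R\leqslant n,\qquad\mathcal X=\R^n\times\mathcal R,\qquad\pr(m,\psi)=m .
\]
The function $\psi$ takes values in $\mathcal R$, and its equation is controllable on $\mathcal R$. So $\nu$ counts the directions in which an announcement can move the follower's costate. Introduce
\[
\xi=(m,\psi),\qquad y_0=(m,u),\qquad y_i=(\Pi_i\eta^1,\dots,\Pi_i\eta^d)\quad(1\leqslant i\leqslant N).
\]
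By (\ref{resp}) and the first line of (\ref{mean}), there are constant matrices such that
\begin{equation}\label{sys}
\dot\xi=\mathbf A\xi+\mathbf Bu,\qquad y_i=\mathbf C_i\xi+\mathbf D_iu\quad(0\leqslant i\leqslant N).
\end{equation}
The trajectories of the game are the solutions with $m(0)=x_0$ and $\psi(T)=0$. For these, and for $T\geqslant1$, identity (\ref{cost}) and Lemma \ref{rates} yield
\begin{gather}
|\xi(T)|^2+\sum_{i=0}^N\int_0^Te^{(\lambda_i-\varepsilon)(T-t)}|y_i|^2dt\leqslant cJ_T(x_0;u),\label{L}\\
J_T(x_0;u)\leqslant ce^{\varepsilon T}\int_0^T\Big(|\xi|^2+\sum_{i=0}^Ne^{\lambda_i(T-t)}|y_i|^2\Big)dt.\label{U}
\end{gather}
Here the interval $[T-1,T]$ is treated directly. On it, $\psi(T)=0$ bounds the $L^2$ norms of $\psi$ and $\eta$ by that of $(m,u)$. Also, every solution of (\ref{sys}) satisfies
\begin{equation}\label{end}
|\xi(T)|^2\leqslant c\int_{T-1}^T(|\xi|^2+|u|^2)\,dt .
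\end{equation}

A \emph{rational trajectory from} $\xi_0\in\mathcal X$ is a pair $Z=(X,U)$ of real rational vector functions such that
\[
(sI-\mathbf A)X(s)-\mathbf BU(s)=\xi_0 .
\]
Its outputs are $Y_i=\mathbf C_iX+\mathbf D_iU$. Polynomial parts, which represent impulses at time zero, are allowed. For $\gamma\geqslant0$, let $\mathcal G_\gamma$ be the set of $\xi_0\in\mathcal X$ with the following two properties.
\begin{itemize}
\item[(a)] Some rational trajectory from $\xi_0$ has all its poles in $\{2\re s\leqslant\gamma\}$, and has $Y_i=0$ whenever $\lambda_i>\gamma$.
\item[(b)] For each $\theta>0$, some rational trajectory from $\xi_0$, which may depend on $\theta$, satisfies
\begin{equation}\label{deg}
\lambda_i+\theta(2\deg Y_i+1)\leqslant\gamma,\qquad 0\leqslant i\leqslant N .
\end{equation}
\end{itemize}
The sets $\mathcal G_\gamma$ are subspaces and increase with $\gamma$. Property (a) governs the long run. Property (b) governs an initial layer of length $e^{-\theta T}$.

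\begin{theorem}\label{formula}
Let (H1) and (H2) hold. For every $x_0\in\R^n$ the limit (\ref{kappa}) exists, and
\[
\kappa(x_0)=\min\{\gamma\geqslant0:\ x_0\in\pr\mathcal G_\gamma\}.
\]
\end{theorem}

\begin{proof}
We prove two statements for each $\gamma\geqslant0$:
\begin{align}
x_0\notin\pr\mathcal G_\gamma&\ \Longrightarrow\ \liminf_{T\to\infty}T^{-1}\log(1+V_T(x_0))>\gamma,\label{claim1}\\
x_0\in\pr\mathcal G_\gamma&\ \Longrightarrow\ \limsup_{T\to\infty}T^{-1}\log(1+V_T(x_0))\leqslant\gamma.\label{claim2}
\end{align}
The lower limit lies in $[0,\lambda_N]$, as $u=0$ shows. Taking $\gamma$ equal to it, we see that these statements imply the theorem.

\vspace{1mm}
{\it Step 1. Finitely many trajectories suffice in (b).}
Index the scalar entries of $y=(y_0,\dots,y_N)$ by $\alpha$, and put $\lambda(\alpha)=\lambda_i$ for the entries of $y_i$. Stack the output matrices into $\mathbf C,\mathbf D$. Every rational trajectory from $\xi_0$ satisfies
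\[
Y=\mathbf GU+f,\qquad\mathbf G=\mathbf C(sI-\mathbf A)^{-1}\mathbf B+\mathbf D,\qquad f=\mathbf C(sI-\mathbf A)^{-1}\xi_0 .
\]
Call a set $\I$ of $k_l$ row indices a \emph{basis} if $\det\mathbf G_\I\not\equiv0$. Bases exist because $u$ is part of $y_0$. Let $Z^\I$ be the rational trajectory with $U=-\mathbf G_\I^{-1}f_\I$. Its output $Y^\I(s;\xi_0)$ is linear in $\xi_0$. With $\mathbf H=\mathbf G\mathbf G_\I^{-1}$, the output $Y$ of any rational trajectory from $\xi_0$ satisfies
\begin{equation}\label{resid}
Y^\I=f-\mathbf Hf_\I=Y-\mathbf HY_\I .
\end{equation}
Call $\I$ \emph{$\theta$-optimal} if it maximizes
\begin{equation}\label{weight}
\sum_{\alpha\in\I}\lambda(\alpha)+2\theta\deg\det\mathbf G_\I
\end{equation}
among bases. For $\iota\in\I$ and $\alpha\notin\I$, Cramer's rule gives $\mathbf H_{\alpha\iota}=\pm\det\mathbf G_{(\I\setminus\{\iota\})\cup\{\alpha\}}/\det\mathbf G_\I$. The rows of $\mathbf H$ indexed by $\I$ form the identity. So for a $\theta$-optimal basis,
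\begin{equation}\label{exch}
\lambda(\alpha)+2\theta\deg\mathbf H_{\alpha\iota}\leqslant\lambda(\iota)\qquad\text{for all }\alpha\text{ and all }\iota\in\I .
\end{equation}
By (\ref{resid}) and (\ref{exch}), if any rational trajectory from $\xi_0$ satisfies (\ref{deg}) at $\theta$, then so does $Z^\I$ for every $\theta$-optimal $\I$.

\vspace{1mm}
{\it Step 2. Proof of (\ref{claim1}).}
Write $J=J_T(x_0;u)$. Call a real or complex linear functional $\ell$ on $\mathcal X$ \emph{costly} if there are $c,\delta>0$ such that
\[
|\ell(\xi(0))|^2\leqslant ce^{-(\gamma+\delta)T}J
\]
for all sufficiently large $T$, uniformly in $x_0$ and $u$. The costly functionals form a vector space, closed under taking real and imaginary parts. Let $\mathcal K$ be their common kernel.

It suffices to prove $\mathcal K\subset\mathcal G_\gamma$. Indeed, if $x_0\notin\pr\mathcal G_\gamma$, there is then a vector $a\perp\pr\mathcal K$ with $\langle a,x_0\rangle\ne0$. The functional $\langle a,\pr\xi\rangle$ vanishes on $\mathcal K$, so it is costly, and $V_T(x_0)\geqslant c^{-1}\langle a,x_0\rangle^2e^{(\gamma+\delta)T}$.

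Put $\widehat g(s)=\int_0^Te^{-st}g(t)dt$. Every trajectory of the game satisfies
\begin{equation}\label{lap}
(sI-\mathbf A)\widehat\xi-\mathbf B\widehat u=\xi(0)-e^{-sT}\xi(T).
\end{equation}

\emph{Elements of $\mathcal K$ satisfy (a).} Let $y_>=\mathbf C_>\xi+\mathbf D_>u$ collect the outputs with $\lambda_i>\gamma$. Take a Smith form
\[
\mathbf L(s)\begin{pmatrix}sI-\mathbf A&-\mathbf B\\\mathbf C_>&\mathbf D_>\end{pmatrix}\mathbf R(s),
\]
where $\mathbf L,\mathbf R$ are real unimodular polynomial matrices. Let $d_k$ be the diagonal entry in row $k$, with $d_k=0$ for a zero row. Let $l_k$ be row $k$ of $\mathbf L$, and put $b_k(s;\xi_0)=l_k(s)\binom{\xi_0}{0}$. By (\ref{lap}),
\[
b_k(s;\xi(0))=d_k(s)\cdot(\text{an entire function})+l_k(s)\binom{e^{-sT}\xi(T)}{-\widehat y_>(s)}.
\]
Fix $z\in\mathbb C$ with $2\re z>\gamma$, and an integer $p\geqslant0$ smaller than the order of vanishing of $d_k$ at $z$. This order is infinite if $d_k=0$. Differentiating $p$ times at $z$ removes the first term. By (\ref{L}) and the Cauchy--Schwarz inequality,
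\[
|\partial_s^pb_k(z;\xi(0))|^2\leqslant cT^{2p+1}\Big(e^{-2T\re z}+\sum_{\lambda_i>\gamma}e^{-(\lambda_i-\varepsilon)T}\Big)J .
\]
Taking $\varepsilon$ small shows that $\partial_s^pb_k(z;\cdot)$ is costly. So, for $\xi_0\in\mathcal K$, we have $b_k=0$ when $d_k=0$, and otherwise $b_k/d_k$ has no pole in $\{2\re s>\gamma\}$. Apply $\mathbf R$ to the vector of these quotients, padded with zeros. The result is a rational trajectory as required in (a).

\emph{Elements of $\mathcal K$ satisfy (b).} Fix $\theta>0$ and a $\theta$-optimal basis $\I$. The map $Y\mapsto Y-\mathbf HY_\I$ annihilates the range of $\mathbf G$, so (\ref{lap}) gives
\[
Y^\I(s;\xi(0))=\widehat y(s)-\mathbf H(s)\widehat y_\I(s)+e^{-sT}Y^\I(s;\xi(T)).
\]
Let $T$ be large and $s\in[e^{\theta T},2e^{\theta T}]$. By (\ref{L}) with the Cauchy--Schwarz inequality, and by (\ref{exch}),
\[
|\widehat y_\alpha(s)|^2\leqslant ce^{-(\lambda(\alpha)+\theta-\varepsilon)T}J,\qquad|\mathbf H_{\alpha\iota}(s)|^2\leqslant ce^{(\lambda(\iota)-\lambda(\alpha))T}.
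\]
The factor $e^{-sT}$ decays faster than every exponential in $T$, and $|\xi(T)|^2\leqslant cJ$. Consequently
\[
|Y^\I_\alpha(s;\xi(0))|^2\leqslant ce^{-(\lambda(\alpha)+\theta-\varepsilon)T}J .
\]
Write $Y_\alpha^\I(s;\xi_0)=\sum_ha_h(\xi_0)s^h/\mathsf d(s)$, with a fixed polynomial $\mathsf d$ and finitely many linear functionals $a_h$. Rescale $s$ to $[1,2]$ and use the equivalence of norms on polynomials of bounded degree. This gives
\[
|a_h(\xi(0))|^2\leqslant c\exp\big\{-\big[\lambda(\alpha)+\theta\big(2(h-\deg\mathsf d)+1\big)-\varepsilon\big]T\big\}J .
\]
Thus $a_h$ is costly whenever $\lambda(\alpha)+\theta(2(h-\deg\mathsf d)+1)>\gamma$. For $\xi_0\in\mathcal K$ all such coefficients vanish, so $Z^\I$ satisfies (\ref{deg}). This proves (\ref{claim1}).

\vspace{1mm}
{\it Step 3. Proof of (\ref{claim2}).}
Let $\xi_0=(x_0,\psi_0)\in\mathcal G_\gamma$, and let $Z^\flat$ be a trajectory as in (a). We glue it to the trajectories of Step 1, using each of them on its own band of frequencies.

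The finitely many functions (\ref{weight}) are affine in $\theta$. So there are $0=\theta_0<\dots<\theta_r<\theta_{r+1}=\infty$ and bases $\I_j$ that are optimal throughout $(\theta_j,\theta_{j+1})$. Put $Z^j=Z^{\I_j}=(X^j,U^j)$. By Step 1, $Z^j$ satisfies (\ref{deg}) on that interval. Give the entries of $X^j$ the rate $0$, and note that $\deg X^j\leqslant\max(-1,\deg U^j-1)$. Then every nonzero entry of $Z^j$ or of its output, with degree $e$ and rate $\lambda$, satisfies
\begin{equation}\label{band}
\theta(2e+1)\leqslant\gamma-\lambda\qquad\text{for all finite }\theta\in[\theta_j,\theta_{j+1}].
\end{equation}
In particular, $Z^r$ and its output are strictly proper.

Choose a monic real polynomial $\varpi$ such that $\varpi Z^0,\dots,\varpi Z^r$ are polynomial. Take its degree $L$ to be at least $|e|+2$ for every degree $e$ of a nonzero entry of $Z^\flat,Z^0,\dots,Z^r$ or their outputs. Define
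\[
\omega_j=e^{\theta_jT},\qquad\Theta_j(s)=1-\Big(1-\frac{\varpi(s)}{(s+\omega_j)^L}\Big)^L\quad(0\leqslant j\leqslant r),
\]
and put $\omega_{r+1}=\infty$, $\Theta_{r+1}=0$. Let
\begin{equation}\label{glue}
Z=(1-\Theta_0)Z^\flat+\sum_{j=0}^r(\Theta_j-\Theta_{j+1})Z^j .
\end{equation}
The scalar factors sum to one, so $Z$ is a rational trajectory from $\xi_0$. Since $\deg(1-\Theta_j)\leqslant-L$ for $j\leqslant r$, every term is strictly proper. Hence $Z$ is the Laplace transform of an ordinary solution $(\xi,u)$ of (\ref{sys}) with $\xi(0)=\xi_0$. Fix $\varepsilon\in(0,1/2)$ such that $\varpi$ has no zero on $\re s=\varepsilon$. We claim that
\begin{equation}\label{goal}
\int_0^T\Big(|\xi|^2+\sum_{i=0}^Ne^{\lambda_i(T-t)}|y_i|^2\Big)dt\leqslant ce^{(\gamma+2\varepsilon)T}.
\end{equation}
It is enough to estimate each term of (\ref{glue}) separately.

The first term does not depend on $T$, because $\omega_0=1$. Its poles lie in $\{2\re s\leqslant\gamma\}$, so its inverse transform is $O(e^{(\gamma/2+\varepsilon)t})$. Its outputs with $\lambda_i>\gamma$ vanish. Therefore it satisfies (\ref{goal}).

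The other terms have poles only at the points $-\omega_j$, since $\varpi$ divides the numerator of each $\Theta_j$ over the denominator $(s+\omega_j)^{L^2}$. On the line $\re s=\varepsilon$, and for $\omega\geqslant1$, we have $|s+\omega|\geqslant\max(|s|,\omega)$ and $|\varpi(s)|\leqslant c|s|^L$. If also $|s|\geqslant\omega$, then $|(s+\omega)^L-\varpi(s)|\leqslant c\omega|s|^{L-1}$. Hence
\[
|\Theta_j|\leqslant c\min(1,|s|/\omega_j)^L,\qquad|1-\Theta_j|\leqslant c\min(1,\omega_j/|s|)^L,
\]
and so
\[
|\Theta_j-\Theta_{j+1}|\leqslant c\min\big(1,\ |s|/\omega_j,\ \omega_{j+1}/|s|\big)^L .
\]
An entry of $Z^j$ or of its output, with degree $e$ and rate $\lambda$, is bounded by $c|s|^e$ on this line. Split the line at $|s|=\omega_j$ and $|s|=\omega_{j+1}$. Using $2e+1\ne0$ and (\ref{band}), we get
\[
\int_{\re s=\varepsilon}|\Theta_j-\Theta_{j+1}|^2|s|^{2e}|ds|\leqslant c\big(\omega_j^{2e+1}+\omega_{j+1}^{2e+1}\big)\leqslant ce^{(\gamma-\lambda)T}.
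\]
For $j=r$ we have $e<0$, and the second summand is zero. By Plancherel's theorem, the corresponding function of time has squared $L^2(0,T)$ norm at most $ce^{(\gamma-\lambda+2\varepsilon)T}$. Its weight in (\ref{goal}) is at most $e^{\lambda T}$. This proves (\ref{goal}).

It remains to meet the condition $\psi(T)=0$. By (\ref{end}) and (\ref{goal}), $|\psi(T)|^2\leqslant ce^{(\gamma+2\varepsilon)T}$. By controllability on $\mathcal R$, we can add to $u$ a function supported in $[T-1,T]$, of norm at most $c|\psi(T)|$, so that the solution from $\xi_0$ ends with $\psi(T)=0$. The weights are bounded on $[T-1,T]$, so (\ref{goal}) remains valid. The corrected solution is a trajectory of the game, and (\ref{U}) gives $V_T(x_0)\leqslant ce^{(\gamma+3\varepsilon)T}$. Letting $\varepsilon\downarrow0$ proves (\ref{claim2}).
\end{proof}

\begin{Remark}
Membership in $\mathcal G_\gamma$ is a finite algebraic test. Property (a) is read from one Smith form, and property (b) from the finitely many $Z^\I$. The sublevel sets of $\kappa$ are subspaces. Hence the worst-case rate $\kappa^*:=\max_{x_0}\kappa(x_0)$ is attained at every $x_0$ outside a proper subspace.
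\end{Remark}

\subsection{Lower Bounds for the Cost of the Leader}

For a system $\dot\xi=\mathbf A\xi+\mathbf Bu$ on $\mathcal X$ with an output $\mathbf C'\xi+\mathbf D'u$, define
\begin{equation}\label{chain}
\mathcal V_0=\mathcal X,\qquad\mathcal V_{h+1}=\{\xi:\ \mathbf A\xi+\mathbf Bu\in\mathcal V_h\text{ and }\mathbf C'\xi+\mathbf D'u=0\text{ for some }u\}.
\end{equation}
This is the standard output-nulling recursion \cite[Chapter 7]{TSH}. The spaces decrease, and they are constant as soon as two consecutive ones agree. Their limit $\mathcal V^*$ is the set of initial states from which some $L^2$ control keeps the output zero on $[0,1]$. Indeed, such a trajectory stays in each $\mathcal V_h$ by induction, and on $\mathcal V^*$ a suitable $u$ can be chosen as a linear feedback. Since $\dim\mathcal X=n+\nu$, counting dimensions gives
\begin{equation}\label{count}
\mathcal V_{n+\nu}=\mathcal V^*,\qquad\text{and}\qquad\pr\mathcal V_{\nu+1}=\R^n\ \Longrightarrow\ \mathcal V_{\nu+1}=\mathcal V^* .
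\end{equation}
For the second statement, note that the dimension has dropped by at most $\nu$ in $\nu+1$ steps.

Let $1\leqslant i\leqslant N$. We say that the noise of rate $\lambda_i$ is \emph{removable from $x_0$} if, in the game with $T=2$, some control of the leader achieves
\[
x(t)-\E x(t)\in E_{i-1}\quad\text{a.s., for all }t\in[0,1].
\]
No restriction is placed on the cost of this control. If $E_{i-1}=\{0\}$, the requirement is that the state be nonrandom on $[0,1]$.

By (\ref{fluct}) and the invariance of $E_{i-1}$, the requirement means that $y_i=\dots=y_N=0$ a.e.\ on $[0,1]$. Whatever $u$ is on $[0,1]$, its values on $[1,2]$ can be chosen to give $\psi(0)$ any value in $\mathcal R$. So removability is equivalent to $x_0\in\pr\mathcal V^*$, where (\ref{chain}) is formed with the output $(y_i,\dots,y_N)$.

\begin{theorem}\label{lower}
Let (H1) and (H2) hold, let $1\leqslant i\leqslant N$, and suppose that the noise of rate $\lambda_i$ is not removable from $x_0$. Then:

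{\rm(i)}\ $\displaystyle\kappa(x_0)\geqslant\frac{\lambda_i}{2(n+\nu)}\geqslant\frac{\lambda_i}{4n}$;

\vspace{1mm}
{\rm(ii)}\ $\displaystyle\kappa^*\geqslant\frac{\lambda_i}{2(\nu+1)}\geqslant\frac{\lambda_i}{2n+2}$;

\vspace{1mm}
{\rm(iii)}\ if $D_f=0$, then $\kappa^*\geqslant\lambda_i/2$.
\end{theorem}

\begin{proof}
Form (\ref{chain}) with the output $(y_i,\dots,y_N)$. We first show that, for each integer $h\geqslant1$,
\begin{equation}\label{key}
0\leqslant\gamma<\frac{\lambda_i}{2h}\quad\Longrightarrow\quad\mathcal G_\gamma\subset\mathcal V_h .
\end{equation}
Let $\xi_0\in\mathcal G_\gamma$, and apply (b) with $\gamma<\theta<\lambda_i/(2h)$. The inequality for $Y_0$ gives $\deg U<0$. For $j\geqslant i$, the inequality for $Y_j$ gives $2\theta\deg Y_j<-\lambda_i$, so $\deg Y_j\leqslant-h-1$. Expand $X=\sum_{p\geqslant0}\xi_ps^{-p-1}$ and $U=\sum_{p\geqslant0}u_ps^{-p-1}$ at infinity. Then
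\[
\xi_{p+1}=\mathbf A\xi_p+\mathbf Bu_p,\qquad\mathbf C_j\xi_p+\mathbf D_ju_p=0\qquad(0\leqslant p<h,\ j\geqslant i).
\]
Backward induction gives $\xi_p\in\mathcal V_{h-p}$, which proves (\ref{key}).

We now use Theorem \ref{formula}. If (i) failed, (\ref{key}) and (\ref{count}) would give $x_0\in\pr\mathcal V_{n+\nu}=\pr\mathcal V^*$. If (ii) failed, (\ref{key}) would give $\pr\mathcal V_{\nu+1}=\R^n$, and then $\pr\mathcal V^*=\R^n$ by (\ref{count}). If (iii) failed, we would have $\pr\mathcal V_1=\R^n$. When $D_f=0$ the output does not involve $\psi$, so this forces $\mathcal V_1=\mathcal X$ and hence $\mathcal V^*=\mathcal X$. In each case the noise would be removable from $x_0$.
\end{proof}

Next we drop (H2). In (\ref{mean}), the matrix $P$ occurs only in front of $\eta$. The following condition therefore does not depend on $G_f$ or $T$.

\vspace{1mm}
\noindent{\bf (H3)}\quad For some $x_0$, system (\ref{mean}) has no solution on $[0,1]$ with $m(0)=x_0$ and $\eta=0$, whatever the choice of $q(0)\in\R^n$ and $u\in L^2(0,1;\R^{k_l})$.

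\begin{theorem}\label{general}
Let (H1) and (H3) hold, and suppose that the value $P(0)$ of the solution of (\ref{ric}) is bounded in $T$. Put
\[
w_T=\min\{J_\tau(v;0):\ |v|=1,\ T-1\leqslant\tau\leqslant T\}.
\]
Then there are a unit vector $a$ and a constant $c$ such that, whenever $T\geqslant1$ and $w_T\geqslant1$,
\[
V_T(x_0)\geqslant c^{-1}\langle a,x_0\rangle^2\,w_T^{1/(2n+2)}\qquad\text{for all }x_0\in\R^n .
\]
\end{theorem}

\begin{proof}
Solve the last line of (\ref{mean}) for $\bar u_f$ in terms of $(m,q,\eta)$, and substitute it in the other lines. For $\zeta=(m,q)\in\R^{2n}$ we get
\[
\dot\zeta=\mathbf A'\zeta+\mathbf B'u+L_1(t)\eta,\qquad\mathbf C'\zeta+\mathbf D'u=L_2(t)\eta .
\]
The primed matrices do not depend on $t$ or $T$, and $L_1,L_2$ are bounded uniformly in both. Form (\ref{chain}) on $\R^{2n}$ with the primed matrices. Assumption (H3) says that $\pr\mathcal V^*\ne\R^n$. The dimension count (\ref{count}), with $\nu$ replaced by $n$, gives a unit vector $a\perp\pr\mathcal V_{n+1}$.

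By the definition (\ref{chain}), a functional $\ell_{h+1}$ that vanishes on $\mathcal V_{h+1}$ can be written as
\[
\ell_{h+1}(\zeta)=\ell_h(\mathbf A'\zeta+\mathbf B'u)+b_h(\mathbf C'\zeta+\mathbf D'u)\qquad\text{for all }(\zeta,u),
\]
where $b_h$ is linear and $\ell_h$ vanishes on $\mathcal V_h$. Start from $\ell_{n+1}(\zeta)=\langle a,m\rangle$ and descend to $\ell_0=0$. Along a trajectory, $\ell_{h+1}(\zeta)=\frac d{dt}\ell_h(\zeta)+r_h$ with $|r_h|\leqslant c|\eta|$. Hence, as distributions on $(0,1)$,
\begin{equation}\label{distr}
g:=\langle a,m\rangle=\sum_{h=0}^n\Big(\frac d{dt}\Big)^{n-h}r_h .
\end{equation}

Let $\|\cdot\|$ be the $L^2(0,1)$ norm, and let $J=J_T(x_0;u)$. By (\ref{cost}), $\|m\|^2+\|u\|^2\leqslant cJ$ and $\|\eta\|^2\leqslant J/w_T$. By variation of constants, $m$ is the sum of $\pr e^{t\mathbf A'}\zeta(0)$ and a function whose $H^1(0,1)$ norm is at most $c(\|u\|+\|\eta\|)$. The first summand lies in a fixed finite-dimensional space of smooth functions, where all norms are equivalent. So $\|\dot g\|^2\leqslant cJ$.

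Fix $\phi\in C_c^\infty(0,1)$ with integral one, and put $\phi_\rho(t)=\rho^{-1}\phi(t/\rho)$ for $0<\rho\leqslant1$. Testing (\ref{distr}) against $\phi_\rho$, we obtain
\[
|g(0)|\leqslant\Big|\int(g-g(0))\phi_\rho\,dt\Big|+\Big|\int g\phi_\rho\,dt\Big|\leqslant c\rho^{1/2}\|\dot g\|+c\rho^{-n-1/2}\|\eta\| .
\]
The choice $\rho=w_T^{-1/(2n+2)}$ gives $\langle a,x_0\rangle^2\leqslant c\rho J$, as required.
\end{proof}

\subsection{Sharpness of the Lower Bounds}

\begin{theorem}\label{sharp}
For every $n\geqslant1$ there are two games satisfying (H1)--(H3), with scalar controls, $d=1$, $D_l=0$, $\nu=n$, $N=1$ and $E_0=\{0\}$, that have the following properties. In both, $J_T(v;0)=e^{\lambda T+o(T)}$ uniformly for $|v|=1$, where $\lambda=\lambda_1>0$.

{\rm(i)}\ In the first game, the noise is not removable from $e_n$, and $\kappa(e_n)=\lambda/(4n)$.

{\rm(ii)}\ In the second game, the noise is not removable from $e_1$, and $\kappa^*=\lambda/(2n+2)$.

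\noindent There is also a scalar game with $D_f=0$ for which equality holds in Theorem \ref{lower}(iii).
\end{theorem}

\begin{proof}
Let $\mathsf S$ be the shift matrix, with $\mathsf Se_1=0$ and $\mathsf Se_{k+1}=e_k$. The pair $(\mathsf S,e_n)$ is controllable and $(e_1^\top,\mathsf S)$ is observable. Hence the deterministic algebraic Riccati equation
\[
P\mathsf S+\mathsf S^\top P+e_1e_1^\top-\tfrac12Pe_ne_n^\top P=0
\]
has a solution $P>0$. Its $(1,1)$ entry shows that $P_{1n}^2=2$. Put $\delta=P_{nn}^{-1/2}$, and take
\begin{gather*}
A=\tfrac\beta2I+\mathsf S,\qquad B_f=e_n,\qquad D_f=\delta e_n,\qquad C=0,\qquad D_l=0,\\
Q_f=e_1e_1^\top,\qquad S_f=0,\qquad R_f=1,\qquad G_f=P,\qquad M_l=I,\qquad G_l=0 .
\end{gather*}
Then $\widetilde R=2$ and $K=\frac12e_n^\top P$, and (H1) and (H2) hold for every $\beta$. Choose $\beta$ so large that $\widetilde A=\frac\beta2I+\mathsf S-e_nK$ has an eigenvalue with positive real part. By Jensen's inequality, $N\geqslant1$.

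A nonzero subspace invariant under $\widetilde A$ and $\widetilde C=-\delta e_nK$ is invariant under $\mathsf S$, so it contains $e_1$. Since $Ke_1\ne0$, it contains $e_n$, and hence it is $\R^n$. Lemma \ref{rates} now gives $N=1$, $E_0=\{0\}$ and the stated growth of $J_T(v;0)$.

System (\ref{mean}) becomes
\begin{equation}\label{ex}
\dot m=(\tfrac\beta2I+\mathsf S)m-\tfrac12q_ne_n+B_lu,\qquad\dot q=(\tfrac\beta2I-\mathsf S^\top)q-m_1e_1,\qquad y_1=\eta=-\tfrac\delta2q_ne_n .
\end{equation}
If $\eta=0$ on an interval, then $q_n,q_{n-1},\dots,q_1$ and $m_1$ vanish there in turn. So (H3) holds, and the noise is not removable from $e_1$. If $B_l=e_n$, then $m_2,\dots,m_n$ vanish as well, and the noise is not removable from $e_n$ either.

Put $w=s-\beta/2$, $\Delta(s)=(-1)^nw^{2n}+\frac12$, and $p_v(s)=\sum_kv_kw^{n-k}$ for $v\in\R^n$. Let $\mathsf m,\mathsf q$ be the rational functions corresponding to $m,q$, for the initial data $m(0)=x_0$ and $q(0)=0$. From (\ref{ex}),
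\[
\mathsf m_1=(-w)^k\mathsf q_k\quad(1\leqslant k\leqslant n),\qquad w^n\mathsf m_1=p_{x_0}+p_{B_l}U-\tfrac12\mathsf q_n ,
\]
and therefore
\begin{equation}\label{transfer}
\Delta\,\mathsf q_n=p_{x_0}+p_{B_l}U .
\end{equation}
Fix $b>0$ with $\Delta(-b)\neq0$. Choose $B_l$ so that $p_{B_l}=(s+b)^g$, where $g=0$ in the first game and $g=n-1$ in the second. In the first game this means $B_l=e_n$.

The transfer function $p_{B_l}/\Delta$ from $u$ to $q_n$ has $2n$ poles. It is realized on $\mathcal X$, so $\dim\mathcal X=2n$ and $\nu=n$. In particular $\xi_0=(x_0,-Px_0)$, which corresponds to $q(0)=0$, belongs to $\mathcal X$.

Let $x_0=e_n$ in the first game, and let $x_0$ be arbitrary in the second. In both cases $\deg p_{x_0}\leqslant g$. Put $\gamma=\lambda/(4n-2g)$, and consider two rational trajectories from $\xi_0$.
\begin{itemize}
\item Take $U=-p_{x_0}/(s+b)^g$. By (\ref{transfer}), $\mathsf q=0$ and $\mathsf m_1=0$. Also $\mathsf m_{k+1}=w\mathsf m_k-(x_0)_k-(B_l)_kU$ for $k<n$. So the only possible pole is $-b$, and $Y_1=0$. Since $\deg U\leqslant0$, we have $\deg Y_0\leqslant0$. This gives (a), and it gives (\ref{deg}) for $\theta\leqslant\gamma$.
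\item Take $U=0$. Then $\deg Y_0\leqslant-1$ and $\deg Y_1\leqslant g-2n$. For $\theta\geqslant\gamma$ we have $\lambda-\theta(4n-2g-1)\leqslant\gamma$, which gives (\ref{deg}).
\end{itemize}
So $\kappa(x_0)\leqslant\gamma$ by Theorem \ref{formula}. Here $\gamma=\lambda/(4n)$ in the first game and $\gamma=\lambda/(2n+2)$ in the second. Theorem \ref{lower} supplies the opposite inequalities in (i) and (ii).

For the last assertion, take $dx=u\,dt+x\,dW$, with $Q_f=S_f=G_f=G_l=0$, $R_f=1$ and $M_l=I$. Then $\nu=0$, $\lambda_1=1$ and $\eta=m$, so the noise is not removable from $x_0\ne0$. The trajectory $(X,U)=(0,-x_0)$ gives (a), and it gives (\ref{deg}) with $\gamma=1/2$ for $\theta\leqslant1/2$. The trajectory $(x_0/s,0)$ covers $\theta\geqslant1/2$. Hence $\kappa^*=1/2$.
\end{proof}

\begin{Remark}
In the second game $w_T=e^{\lambda T+o(T)}$, so the power $1/(2n+2)$ in Theorem \ref{general} is also optimal. In this game the leader has no direct access to the diffusion. Her announcement makes the follower's initial costate zero, and this delays the entry of noise while she moves the mean.
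\end{Remark}

\section{Applications to pension fund insurance problem}

We return to (\ref{fund}), with $\sigma\geqslant0$, $M_f=M_l=I$, $G_l=1$ and $G_f=p>0$. Assumption (H2) reads
\begin{equation}\label{p}
(2\mu+\sigma^2-\beta)p+1=\frac{(1+\sigma)^2p^2}{1+p}.
\end{equation}
The investor's gain and the mean-square rate under an inactive employer are
\[
K=\frac{(1+\sigma)p}{1+p},\qquad\lambda=2(\mu-K)+(\sigma-K)^2 .
\]

\begin{theorem}\label{pension}
Let (\ref{p}) hold, and let $\lambda>0$ and $f_0\ne0$.

{\rm(i)}\ If $\sigma=0$, then $\kappa(f_0)=\lambda/4$.

{\rm(ii)}\ If $\sigma>0$, put $z=\beta-\mu-1/\sigma$. Then
\[
\kappa(f_0)=\max\big\{0,\ \min\{2z,\lambda/2\}\big\}.
\]
If moreover $z<0$, then $\sup_{T\geqslant1}V_T(f_0)<\infty$.
\end{theorem}

\begin{proof}
Here $N=1$, $E_0=\{0\}$ and $\Gamma=p$. So $\nu=1$, and the initial costate $q_0$ is free. System (\ref{mean}) becomes
\begin{equation}\label{pm}
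\dot m=(\mu-\sigma)m+\eta+u,\qquad\dot q=(\beta-\mu)q-\sigma p\eta-m,\qquad(1+p)\eta=\sigma m-q .
\end{equation}
First take $q_0=0$. The trajectory $X=0$, $U=-f_0$ gives (a) for every $\gamma\geqslant0$, and it gives (\ref{deg}) for $\theta\leqslant\gamma$. The trajectory with $U=0$ is strictly proper. It gives (\ref{deg}) for $\theta\geqslant\gamma$ when $\gamma=\lambda/2$. If $\sigma=0$, it has $\deg Y_1\leqslant-2$, and $\gamma=\lambda/4$ suffices. Thus $\kappa(f_0)\leqslant\lambda/2$ always, and $\kappa(f_0)\leqslant\lambda/4$ when $\sigma=0$.

If $\sigma=0$, then $\eta\equiv0$ forces $q\equiv0$ and $m\equiv0$. So the noise is not removable from $f_0$, and Theorem \ref{lower}(i) completes the proof of (i).

Let $\sigma>0$, and take $q_0=\sigma f_0$. By (\ref{pm}), there is exactly one rational trajectory with $Y_1=0$. It is the Laplace transform of
\begin{equation}\label{plan}
m=f_0e^{zt},\qquad q=\sigma m,\qquad u=(z-\mu+\sigma)m .
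\end{equation}
It is strictly proper, so it satisfies (a) and (b) with $\gamma=\max\{0,2z\}$. Conversely, suppose that $\gamma:=\kappa(f_0)<\lambda/2$. By (\ref{key}) with $h=1$, any point of $\mathcal G_\gamma$ above $f_0$ has $q_0=\sigma f_0$. The trajectory in (a) must then be the transform of (\ref{plan}), so $2z\leqslant\gamma$. This proves the formula.

If $z<0$, use (\ref{plan}) and correct $\psi(T)$ on $[T-1,T]$ as in the proof of Theorem \ref{formula}. Then $\eta=0$ on $[0,T-1]$, and (\ref{cost}) is bounded in $T$.
\end{proof}

All four regimes occur with the terminal weight $p=1$ used in \cite{SW}. Take $\mu=2$ and $\beta=4+(1-\sigma)^2/2$, so that (\ref{p}) holds. Then:
\[
\begin{array}{c|cccc}
\sigma&0&1/4&1/2&1\\\hline
\lambda&13/4&185/64&41/16&2\\
z&\text{--}&-55/32&1/8&1\\
\kappa(f_0)&\lambda/4=13/16&0&2z=1/4&\lambda/2=1
\end{array}
\]

\begin{Remark}
In this family the employer's optimal cost grows exponentially at $\sigma=0$, but it is bounded for every small $\sigma>0$. In the bounded case the stationary Lyapunov equation $\lambda\mathcal P+1=0$ has no nonnegative solution. So nonnegative solvability of the algebraic version of the equation for $\mathcal P$ in \cite{SW} is not necessary for a bounded value. For $\sigma$ between $1/4$ and $1/2$, the noise is removable and $\kappa/\lambda$ takes arbitrarily small positive values. Thus the gap in Theorem \ref{lower} disappears without its hypothesis.
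\end{Remark}

\begin{Remark}
The growth in Theorem \ref{pension} is due entirely to the restriction to deterministic schedules. To see this, let $\rho$ be large and solve
\[
\dot h=(\rho+\beta-\mu)h-\sigma hv-1,\qquad h(T)=p,\qquad v=\frac{\sigma-h}{1+h}.
\]
Backward in time, $h$ stays in $[0,p]$, so $|v|\leqslant\max(\sigma,1)$. Let $dF=-\rho F\,dt+vF\,dW$ with $F(0)=f_0$, and put $u_f=(v-\sigma)F$ and $u=-(\rho+\mu)F-u_f$. Then (\ref{fund}) holds, and the pair $e^{-\beta t}(hF,hvF)$ satisfies the follower's adjoint equation and stationarity condition. By convexity, $u_f$ is his optimal response to the adapted process $u$. If $2\rho>\max(\sigma,1)^2$, the employer's cost is bounded in $T$.
\end{Remark}

\section{Conclusion}

Under (H1) and (H2), we have found the exact growth rate of a deterministic leader's optimal cost. When the noise of the top rate cannot be removed from some initial state, her worst-case rate is at least $1/(2n+2)$ of that of an inactive leader. This constant is attained in every dimension. In that situation her cost cannot stay bounded as the horizon grows, which limits the extension proposed in \cite{SW}.

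For a nonstationary terminal weight we have proved only the lower bound of Theorem \ref{general}, and the exact rate remains open. Leader's weights that are merely semidefinite, and the subexponential factors of $V_T$, are not treated here.

\end{document}
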